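# A Short Proof of Exponential Capacity for the Threshold Dense Associative Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Shafiei Kafraj, Krotov and Latham (2026) introduced a two-layer associative memory with threshold hidden units, whose capacity is exponential in the number of hidden neurons. Their central result is an explicit lower bound on the probability that a binary hidden pattern is a stable fixed point. Its derivation, however, replaces a random Gram matrix by its Gaussian limit and treats dependent quantities as independent. We give a proof that needs neither step. The total crosstalk reaching a hidden neuron is a single Gaussian vector, so the probability of a bit flip reduces to a one-dimensional integral. A union bound then gives the stated inequality, with the same exponent and prefactor, for every network size. Stability follows from convexity. The same calculation covers noisy cues, and we also determine how the visible layer must scale for all patterns to be stable at once.

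## 1 Introduction

An associative memory stores patterns as attractors of a neural network, and its capacity is the number of attractors it can hold. This number is linear in the size of the classical network (Hopfield, 1982). Higher-order interactions make it polynomial (Krotov and Hopfield, 2016) or exponential (Demircigil et al., 2017). Krotov and Hopfield (2021) obtained such interactions from pairwise synapses by adding a hidden layer, at the cost of one hidden neuron per memory; Ota and Taki (2026) study the phases of these models.

Shafiei Kafraj et al. (2026) removed that cost by giving the hidden neurons a threshold activation. When the visible layer is large, each hidden neuron can hold one bit almost regardless of the others. Their analysis has four steps. It applies the central limit theorem to each effective coupling between hidden neurons. It adds the fluctuations of these couplings as independent Gaussians. It multiplies the resulting probabilities over neurons. Finally, it computes a Jacobian. The first three steps are approximations: at finite size the couplings are not Gaussian, and neither the couplings nor the bit flips are independent. We know of no other derivation of their bound.

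Our proof never considers the individual couplings. We add the weight vectors of the other active neurons *before* taking the inner product, so the Gaussian variable that appears is exact. No limit theorem, independence between neurons or linearization is needed.

The ingredients are classical. The inner product of correlated Gaussian vectors has a variance-gamma distribution (Pearson et al., 1929), and we use two of its standard representations (see Fischer et al., 2023). Obtaining a tail prefactor by exponential tilting goes back at least to Bahadur and Ranga Rao (1960). Bounding errors one neuron at a time is standard in capacity proofs (McEliece et al., 1987), and Arpit et al. (2016) do so for autoencoders with fixed weights and random binary codes. The effective hidden network is also close to a heavily loaded Hopfield model with self-couplings (Folli et al., 2017; Rocchi et al., 2017).

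Section 2.1 and Appendix A contain the complete proof of the capacity theorem. Section 2.2 applies it to noisy cues. Section 3, which the proof does not use, counts the patterns that are stable simultaneously.

## 2 Model

The network has $N_v$ visible neurons, with activities $\mathbf v$, and $N_h$ hidden neurons, with activities $\mathbf h$. They evolve according to

$$
\tau_v\frac{d\mathbf v}{dt}=-\mathbf v+\frac{1}{\sqrt{N_h}}\,\xi\,\Theta(\mathbf h-\theta),
\qquad
\tau_h\frac{d\mathbf h}{dt}=-\mathbf h+\frac{\sqrt{N_h}}{N_v}\,\xi^\top\mathbf v .
\tag{1}
$$

The step function acts coordinatewise, with $\Theta(z)=1$ for $z>0$ and $\Theta(z)=0$ otherwise, and the threshold is $\theta=1/2$. The $N_v\times N_h$ matrix $\xi$ has independent $\mathcal N(0,1)$ entries. We denote its columns by $\boldsymbol\xi_\mu$ and set $J=\xi^\top\xi/N_v$.

### 2.1 Storage Capacity

Fix a pattern $\mathbf s\in\{0,1\}^{N_h}$, with $|\mathbf s|$ active neurons. The hidden states that encode it, away from the threshold, form the open convex set

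$$
C_{\mathbf s}=\{\mathbf h:\ (2s_\mu-1)(h_\mu-\tfrac12)>0\ \text{ for all }\mu\}.
$$

We say that there is a *bit flip* at $\mu$ if $J\mathbf s$ violates the $\mu$-th inequality. If there are no bit flips, then $(\mathbf v^*,\mathbf h^*)=(\xi\mathbf s/\sqrt{N_h},\,J\mathbf s)$ is a fixed point of Eq. (1) with hidden pattern $\mathbf s$.

**Theorem.** *For all $N_v,N_h\ge1$ and every $\mathbf s\in\{0,1\}^{N_h}$,*

$$
P_{\text{no bit flips}}\ \ge\ 1-N_h\sqrt{\frac{N_h+1}{N_v}}\;\frac{e^{-N_v/(8(N_h+1))}}{\sqrt{\pi/2}} .
\tag{2}
$$

*Whenever there are no bit flips, the fixed point $(\mathbf v^*,\mathbf h^*)$ is asymptotically stable. In particular, for each $N_h$, all $2^{N_h}$ patterns are stable with probability tending to one exponentially fast in $N_v$.*

Equation (2) is Eq. (10) of Shafiei Kafraj et al. (2026). The last assertion follows from the first two by a union bound over patterns.

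To prove Eq. (2), consider one hidden neuron $\mu$. Put $b=s_\mu$, $\mathbf g=\boldsymbol\xi_\mu$ and $a=|\mathbf s|-s_\mu$. The crosstalk $\sum_{\nu\ne\mu}s_\nu\boldsymbol\xi_\nu$ can be written as $\sqrt a\,\mathbf g'$, where $\mathbf g'$ is a standard Gaussian vector independent of $\mathbf g$. Hence

$$
N_v(J\mathbf s)_\mu=\mathbf g\cdot(b\,\mathbf g+\sqrt a\,\mathbf g')=bR+\sqrt{aR}\,Z ,
\tag{3}
$$

where $R=\|\mathbf g\|^2$ is chi-squared with $N_v$ degrees of freedom, and $Z=\mathbf g\cdot\mathbf g'/\|\mathbf g\|$ is standard normal and independent of $R$.

The probability of a bit flip therefore depends on the pattern only through $b$ and $a$; call it $p_b(a)$. Define the increasing function

$$
B(A)=\sqrt{\frac{2A}{\pi N_v}}\;e^{-N_v/(8A)} .
$$

Direct integration (Appendix A) gives

$$
p_b(a)\le B(a+2)
\qquad\text{if}\qquad
\begin{cases}
\text{(i)}\ \ a\ge1+2b\ \text{ and }\ N_v\ge\tfrac85(a+2),\quad\text{or}\\
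\text{(ii)}\ \ b=1\ \text{ and }\ 0\le a\le3 .
\end{cases}
\tag{4}
$$

Let $A=N_h+1$, so that $a\le A-2$ for every neuron and the right side of Eq. (2) is $1-N_hB(A)$. Suppose $N_h\ge2$. If $N_v<\frac85A$, then $B(A)>\sqrt{5/(4\pi)}\,e^{-1/5}>\frac12$ and there is nothing to prove. Otherwise Eq. (4) gives $p_1(a)\le B(A)$ for every active neuron. By Eq. (3), $p_0$ is increasing, so an inactive neuron has $p_0(a)\le p_0(A-2)\le B(A)$. A union bound over neurons proves Eq. (2). If $N_h=1$, then $a=0$: an inactive neuron never flips, and case (ii) covers an active one.

For stability, let $\mathbf u=\sqrt{N_h}\,\xi^\top\mathbf v/N_v$ be the input to the hidden layer. We claim that

$$
J\mathbf s,\ \mathbf u(0),\ \mathbf h(0)\in C_{\mathbf s}
\quad\Longrightarrow\quad
(\mathbf v(t),\mathbf h(t))\to(\mathbf v^*,\mathbf h^*).
\tag{5}
$$

As long as $\mathbf h$ is in $C_{\mathbf s}$, Eq. (1) gives $\mathbf v(t)-\mathbf v^*=e^{-t/\tau_v}(\mathbf v(0)-\mathbf v^*)$, so $\mathbf u$ moves along the segment from $\mathbf u(0)$ to $J\mathbf s$. Meanwhile $\mathbf h(t)$ is an exponentially weighted average of $\mathbf h(0)$ and the past values of $\mathbf u$. It therefore stays in the triangle with vertices $J\mathbf s$, $\mathbf u(0)$ and $\mathbf h(0)$. This triangle is a compact subset of $C_{\mathbf s}$, so $\mathbf h$ never leaves $C_{\mathbf s}$, and Eq. (5) follows. As the initial state approaches the fixed point, the triangle shrinks to $\mathbf h^*$. The fixed point is thus asymptotically stable. ∎

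### 2.2 Basins of Attraction

Noisy cues need no new estimate. Let $N_h\ge2$, and start the network at $\mathbf v(0)=\mathbf v^*+\boldsymbol\epsilon$ and $\mathbf h(0)=0$, where $\boldsymbol\epsilon\sim\mathcal N(0,\sigma_v^2I)$ is independent of the weights. The noise adds $\sqrt{N_h}\,\boldsymbol\epsilon$ to the crosstalk. Thus $N_vu_\mu(0)$ has the form of Eq. (3), with $a=|\mathbf s|-s_\mu+\sigma_v^2N_h$. The same union bound, now with $A=N_h+1+\sigma_v^2N_h$, gives

$$
P\big(\mathbf u(0)\in C_{\mathbf s}\big)\ \ge\ 1-N_h\,\sigma_z\,\frac{e^{-1/(8\sigma_z^2)}}{\sqrt{\pi/2}},
\qquad \sigma_z^2=\frac{A}{N_v}.
\tag{6}
$$

This is the bound in Appendix D of Shafiei Kafraj et al. (2026).

With probability at least $1-2N_hB(A)$, both $\mathbf u(0)$ and $J\mathbf s$ lie in $C_{\mathbf s}$. For any such weights and cue, recall is exact once $\tau_h/\tau_v$ is small enough. To see this, choose $L$ with $(1-e^{-L})\mathbf u(0)\in C_{\mathbf s}$. Because $\Theta$ is bounded, along any solution $\mathbf u$ moves by $\mathcal O(\tau_h/\tau_v)$ up to time $L\tau_h$, and so

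$$
\mathbf h(L\tau_h)=(1-e^{-L})\,\mathbf u(0)+\mathcal O(\tau_h/\tau_v).
$$

For small $\tau_h/\tau_v$, both $\mathbf u$ and $\mathbf h$ are in $C_{\mathbf s}$ at that time, and Eq. (5) applies from then on.

## 3 Results

Equation (2) concerns one pattern at a time. When $N_h$ grows together with $N_v$, the number $M$ of stable patterns depends on what is meant by $N_v\gg N_h$. All limits in this section are for $N_h\to\infty$.

### 3.1 Storing All Patterns

By the theorem, the expected fraction of patterns that are not stable is at most $N_hB(N_h+1)$. This is at most $(4\pi\ln N_h)^{-1/2}$ when $N_v\ge8(N_h+1)\ln N_h$, so almost all patterns are then stored. When $N_v\ge6N_h(N_h+1)$, all of them are:

$$
P(M<2^{N_h})\le2^{N_h}N_hB(N_h+1)\le\sqrt{N_h}\,(2e^{-3/4})^{N_h}\to0 .
\tag{7}
$$

The quadratic order is necessary. Take $s_1=0$ and $s_\nu=\Theta(J_{1\nu})$ for $\nu\ge2$. Conditioning on $\boldsymbol\xi_1$ as in Eq. (3) gives

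$$
(J\mathbf s)_1=\sqrt{\frac R{N_v}}\cdot\frac1{\sqrt{N_v}}\sum_{\nu\ge2}\max(Z_\nu,0),
$$

with independent standard normal $Z_\nu$. If $N_v=o(N_h^2)$, this diverges in probability by the law of large numbers. With probability tending to one, this pattern is then not a fixed point.

### 3.2 Exponential Capacity at a Fixed Ratio

When $N_v/N_h$ is fixed, Eq. (2) eventually gives no information. The capacity is nevertheless exponential if the ratio is large enough. We show this with Hopfield's (1982) energy descent, in the spirit of Newman's (1988) use of the energy to locate fixed points near given patterns.

Let $E(\mathbf s)=|\mathbf s|-\mathbf s^\top J\mathbf s$ and $0<\varepsilon<1/5$. For each $\mathbf s$, the quantity $\mathbf s^\top J\mathbf s=\|\xi\mathbf s\|^2/N_v$ is distributed as $|\mathbf s|R/N_v$. The Chernoff bound for a chi-squared variable is

$$
P(|R/N_v-1|>\varepsilon)\le2e^{-N_v(\varepsilon-\ln(1+\varepsilon))/2}\le2e^{-N_v\varepsilon^2/5}.
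$$

So, with probability at least $1-2^{N_h+1}e^{-N_v\varepsilon^2/5}$, we have $|E(\mathbf s)|\le\varepsilon|\mathbf s|$ for every $\mathbf s$. In particular, $J_{\mu\mu}\ge1-\varepsilon$ for every $\mu$.

On this event, if $\mathbf s$ has a bit flip at $\mu$, reversing $s_\mu$ changes $E$ by

$$
2(2s_\mu-1)\big((J\mathbf s)_\mu-\tfrac12\big)-J_{\mu\mu}\le-(1-\varepsilon).
$$

Every pattern therefore reaches one without bit flips in at most $\delta N_h$ reversals, where $\delta=2\varepsilon/(1-\varepsilon)<1/2$. A Hamming ball of radius $\delta N_h$ contains at most $2^{H(\delta)N_h}$ patterns, where $H$ is the binary entropy. Hence

$$
M\ge2^{(1-H(\delta))N_h}.
\tag{8}
$$

Taking $\varepsilon=0.19$ gives exponential capacity, with probability tending to one, at the ratio $N_v=100N_h$ simulated by Shafiei Kafraj et al. (2026). If $N_v/N_h\to\infty$, however slowly, taking $\varepsilon=2\sqrt{N_h/N_v}$ gives $M=2^{(1-o(1))N_h}$.

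## 4 Conclusions

The capacity theorem of Shafiei Kafraj et al. (2026) rests on two facts: the crosstalk at a hidden neuron is one Gaussian vector, and the states that encode a pattern form a convex set. Using these directly removes the Gaussian approximation, the independence assumptions and the Jacobian.

It also shows that their final bound holds at every finite size, which is not true of the intermediate Gaussian estimate in their derivation. For $N_h=1$ and $N_v=2$, an active neuron flips with probability $1-e^{-1/2}\approx0.39$, whereas that estimate allows at most about $0.31$.

Like the original theorem, our proof concerns fixed Gaussian weights. It does not address the learned weights used in their experiments.

## References

D. Arpit, Y. Zhou, H. Q. Ngo, N. Napp and V. Govindaraju. On optimality conditions for auto-encoder signal recovery. arXiv:1605.07145, 2016.

R. R. Bahadur and R. Ranga Rao. On deviations of the sample mean. *Annals of Mathematical Statistics*, 31, 1960.

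M. Demircigil, J. Heusel, M. Löwe, S. Upgang and F. Vermet. On a model of associative memory with huge storage capacity. *Journal of Statistical Physics*, 168, 2017.

A. Fischer, R. E. Gaunt and A. Sarantsev. The variance-gamma distribution: a review. arXiv:2303.05615, 2023.

V. Folli, M. Leonetti and G. Ruocco. On the maximum storage capacity of the Hopfield model. *Frontiers in Computational Neuroscience*, 10, 2017.

J. J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. *Proceedings of the National Academy of Sciences*, 79, 1982.

D. Krotov and J. J. Hopfield. Dense associative memory for pattern recognition. *Advances in Neural Information Processing Systems*, 29, 2016.

D. Krotov and J. J. Hopfield. Large associative memory problem in neurobiology and machine learning. *International Conference on Learning Representations*, 2021.

R. J. McEliece, E. C. Posner, E. R. Rodemich and S. S. Venkatesh. The capacity of the Hopfield associative memory. *IEEE Transactions on Information Theory*, 33, 1987.

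C. M. Newman. Memory capacity in neural network models: rigorous lower bounds. *Neural Networks*, 1, 1988.

T. Ota and M. Taki. Phases in a class of associative memories via hidden neurons. arXiv:2609.10976, 2026.

K. Pearson, G. B. Jeffery and E. M. Elderton. On the distribution of the first product moment-coefficient, in samples drawn from an indefinitely large normal population. *Biometrika*, 21, 1929.

J. Rocchi, D. Saad and D. Tantari. High storage capacity in the Hopfield model with auto-interactions: stability analysis. arXiv:1704.07741, 2017.

M. Shafiei Kafraj, D. Krotov and P. E. Latham. A biologically plausible dense associative memory with exponential capacity. arXiv:2601.00984, 2026.

## A Technical Appendix

Here we prove Eq. (4), writing $n=N_v$. In both cases we bound a conditional tail probability by an exponential and average it against a gamma density.

### A.1 Bit flips in case (i)

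For $t>0$ we have $-z^2/2\le t^2/2-tz$. Exponentiating and integrating over $z\ge y$ gives, for every real $y$,

$$
P(Z\ge y)\le\frac{e^{t^2/2-ty}}{t\sqrt{2\pi}} .
$$

By Eq. (3) and the symmetry of $Z$, the probability of a bit flip given $R$ is this tail at $y=\big(bR-(b-\frac12)n\big)/\sqrt{aR}$. Choose $t=\sqrt{R/(4a)}$ and put $c=(4b-1)/(4a)$. Then $t^2/2-ty=-n/(8a)+c(n-R)/2$. Rescaling $R$ in the chi-squared density and applying Cauchy–Schwarz gives

$$
\mathbb E\big[R^{-1/2}e^{-cR/2}\big]=(1+c)^{-(n-1)/2}\,\mathbb E\big[R^{-1/2}\big]\le\frac{(1+c)^{-(n-1)/2}}{\sqrt{n-2}},
$$

since $\mathbb E[1/R]=1/(n-2)$. Therefore

$$
p_b(a)\le\sqrt{\frac{2a(1+c)}{\pi(n-2)}}\;
\exp\Big(-\frac n{8a}+\frac n2\big(c-\ln(1+c)\big)\Big).
\tag{9}
$$

For the prefactor, $a(1+c)\le a+\frac34$, and the hypothesis $n\ge\frac85(a+2)$ rearranges to $(a+\frac34)/(n-2)\le(a+2)/n$.

For the exponent, $c-\ln(1+c)$ is at most $c^2/2=9/(32a^2)$ if $b=1$. It is at most $c^2=1/(16a^2)$ if $b=0$, where $-\frac14\le c<0$. Since $a\ge1+2b$, in either case it is at most $1/(2a(a+2))$. The exponent is then at most $-n/(8(a+2))$, and $p_b(a)\le B(a+2)$.

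### A.2 Bit flips in case (ii)

Put $q=\sqrt{a+1}\in[1,2]$ and $m=n/2$. The quadratic form $g_i^2+\sqrt a\,g_ig_i'$ has eigenvalues $(1\pm q)/2$. By rotation invariance, the variable in Eq. (3) is distributed as $(q+1)G-(q-1)G'$, where $G$ and $G'$ are independent with density $x^{m-1}e^{-x}/\Gamma(m)$.

This density equals $f'+f$, where $f(x)=x^me^{-x}/\Gamma(m+1)$. Stirling's inequality, $\Gamma(m+1)\ge\sqrt{2\pi m}\,(m/e)^m$ for $m>0$, gives $f\le f(m)\le1/\sqrt{\pi n}$. At the point $(1+1/q)x$, this reads $f(x)\le(1+1/q)^{-m}e^{x/q}/\sqrt{\pi n}$. Hence, for $x\ge0$,

$$
P(G\le x)=f(x)+\int_0^xf\ \le\ \frac{1+q}{\sqrt{\pi n}}\,(1+1/q)^{-m}e^{x/q}.
$$

A bit flip is the event $G\le(m+(q-1)G')/(q+1)$. Averaging over $G'$, with $\mathbb E[e^{\lambda G'}]=(1-\lambda)^{-m}$ for $\lambda<1$, we obtain

$$
p_1(a)\le\frac{1+q}{\sqrt{\pi n}}\;
\exp\Big(\frac n2\Big[\frac1{q^2+q}-\ln\Big(1+\frac1{q^2}\Big)\Big]\Big).
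\tag{10}
$$

For the prefactor, $(1+q)^2\le2(q^2+1)=2(a+2)$.

For the exponent, $(q-1)(q-2)\le0$ gives $1/(q^2+q)\le3/(4q^2+2)$. The inequality $\ln(1+w)\ge2w/(2+w)$ for $w\ge0$ gives $\ln(1+1/q^2)\ge4/(4q^2+2)$. The bracket is thus at most $-1/(4q^2+2)\le-1/(4(a+2))$, and $p_1(a)\le B(a+2)$. ∎
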